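\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cE}{\mathcal{E}}
\title{Tearing of smooth curves by t-SNE:\\ unconditional distortion bounds and an exact solution on the circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuous trajectories in single-cell data often appear broken in t-SNE plots. Ma, Li, Hu and Yu proved that the optimal embedding of $n$ equally spaced points on a circle, with a bounded number $k$ of neighbors, has diverging distortion, provided that its scale is $n^\tau$ with $0<\tau<1$. We sharpen their conclusion to the rate $n^{1-\tau}/k$, and then ask what holds with no assumption on the scale. On the circle, the unconditional statement is false. For $k=1$, and for the standard affinities at any perplexity in $(2,3]$, we solve the t-SNE problem exactly for all large $n$: the optimum is approached by dilated regular polygons, and all sufficiently good embeddings have distortion $1+o(1)$. For random samples, the unconditional statement is true on every curve. At any perplexity $K=o(\log n)$, every optimal embedding has distortion at least $\exp(c\log^2 n/K^2)$ with high probability. For slightly smaller $K$, the curve breaks into at least $\sqrt n$ pieces separated by gaps of that relative size. This exponent for the gaps is sharp up to a constant when $K_0\le K=O(\sqrt{\log n})$.
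\end{abstract}

\section{Introduction}

Differentiation and the cell cycle move cells along curves in expression space. These curves are commonly inspected through a neighbor embedding such as t-SNE \cite{tsne}. A break in the plotted curve suggests a boundary between cell types, so it matters whether the method can create breaks by itself. Experiments show that it can, especially at small perplexity \cite{watt,kb,ls,lmz,ma}.

Much of the theory of t-SNE concerns data that already form clusters \cite{ss,ls,ahk,cm}. For smooth data, Jeong and Wu \cite{jw} prove that minimizers exist under their sampling and perplexity assumptions, and Murray and Pickarski \cite{mp} show that embeddings must expand with the sample size. Calder, Huang, Murray and Pickarski \cite{chmp} derive a continuum energy. For maps from an interval to a line, its smooth minimizer ties with infinitely many discontinuous ones, so that limit does not decide whether a curve tears. Haridas and Murray \cite{hm} study symmetric critical points and note how few explicit minimizers are known. One known case is the collapse of equidistant data to a point, due to Li and Mossel \cite{lm}.

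The closest result to ours is Theorem 1 of Ma, Li, Hu and Yu \cite{ma}. They take $n$ equally spaced points on a circle, with equal affinities to $k=O(1)$ neighbors on each side. They show that if the optimal embedding is bilipschitz with scaling factor $n^\tau$, $0<\tau<1$, then its distortion tends to infinity. The hypothesis concerns the unknown optimizer and is supported there only numerically. The theorem gives no rate, and its extension to other one-dimensional manifolds is left open.

In this work we make that theorem quantitative and show that its hypothesis cannot be dropped. We then prove a version without the hypothesis for random samples from an arbitrary curve, using the true perplexity-based affinities and a perplexity that may grow with $n$.

\section{Results}

\paragraph{A rate of distortion on the circle.}
In the model of \cite{ma}, scaling factor $n^\tau$ forces distortion at least $cn^{1-\tau}/k$ (Theorem \ref{t1}). So the conclusion of \cite{ma} extends from $k=O(1)$ to $k=o(n^{1-\tau})$. With no hypothesis on the scale, the distortion stays bounded away from $1$ for each fixed $k\ge2$.

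\paragraph{Low connectivity alone does not tear a curve.}
For $k=1$, the infimum of the loss on the discrete circle is
\[
\log\Big(\frac{n^2-1}{6}\sin^2\frac\pi n\Big)
\]
for all large $n$. Every embedding within $o(1/n)$ of this value has distortion $1+o(1)$ and scaling factor at least $cn$ (Theorem \ref{t2}). Thus both the hypothesis and the conclusion of \cite{ma} fail at the lowest connectivity. The same solution applies to the standard affinities at perplexity in $(2,3]$. To our knowledge, this is the first exact solution of the t-SNE problem for data on a curve.

\paragraph{Random sampling tears every curve at low perplexity.}
For independent samples and perplexity $K=o(\log n)$, every optimal embedding has distortion at least $\exp(c\log^2n/K^2)$ with high probability (Theorem \ref{t3}). At a fixed perplexity this exceeds every power of $n$. For $K\le c\log n/\sqrt{\log\log n}$ we also locate tears: they occur at unusually wide spacings of the sample, all along the curve.

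\section{Discussion}

At perplexity $3$, the optimal picture of a circle is asymptotically perfect when the points are equally spaced, and it has at least $\sqrt n$ pieces when they are random. In this example, fragmentation comes from sampling noise that the neighborhoods are too small to average out.

Two questions remain open. On the equally spaced circle with $k\ge2$, we do not decide whether the distortion is bounded. For random samples, we do not prove that tearing stops once $K$ is a large multiple of $\log n$. All our results concern the global optimum. Gradient descent may introduce further breaks.

\section{Methods}

\subsection{The Objective and the Distortion of an Embedding}

Let $x_1,\dots,x_n$ be the data, and let $P=(p_{ij})_{i\ne j}$ be symmetric affinities with sum one and entropy $H(P)$. The \emph{standard affinities at perplexity $K$} are
\[
p_{ij}=\frac{p_{j|i}+p_{i|j}}{2n},\qquad p_{j|i}\propto\exp\Big(-\frac{\|x_i-x_j\|^2}{2\sigma_i^2}\Big),
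\]
where $\sigma_i$ is chosen so that $(p_{j|i})_{j\ne i}$ has entropy $\log K$. This entropy increases with $\sigma_i$. For an embedding $Y=(y_1,\dots,y_n)$ in $\R^2$, put
\[
w_{ij}=\frac1{1+\|y_i-y_j\|^2},\qquad Z=\sum_{i\ne j}w_{ij},\qquad q_{ij}=\frac{w_{ij}}Z .
\]
The t-SNE loss is
\begin{equation}\label{loss}
\KL(Y)=\sum_{i\ne j}p_{ij}\log\frac{p_{ij}}{q_{ij}}=\log\ell^2+\log Z-H(P),
\qquad
\log\ell^2:=\sum_{i\ne j}p_{ij}\log(1+\|y_i-y_j\|^2).
\end{equation}
The number $\ell=\ell(Y)\ge1$ is the typical length of a link between neighbors. It is our unit for measuring gaps.

Write $\KL^*=\inf_Y\KL(Y)$, and call $Y$ \emph{$\delta$-optimal} if $\KL(Y)\le\KL^*+\delta$. The infimum need not be attained, so we use \emph{optimal} to mean $e^{-n}$-optimal. Every exact minimizer qualifies. Finally, set
\[
S=\min_{i\ne j}\frac{\|y_i-y_j\|}{\|x_i-x_j\|},\qquad
\Lambda=\max_{i\ne j}\frac{\|y_i-y_j\|}{\|x_i-x_j\|},\qquad L=\frac\Lambda S,
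\]
with $L=\infty$ if $S=0$. We call $S$ the scaling factor and $L$ the distortion. If $Y$ is bilipschitz with parameters $(S',L')$ in the sense of \cite{ma}, then $S'L'\ge\Lambda$ and $L'\ge L$.

\subsection{Equally Spaced Points on a Circle}

Let $P_n$ consist of the points $x_j=e^{2\pi\mathrm ij/n}$, with indices modulo $n$. The affinities of \cite{ma} are
\begin{equation}\label{knn}
p_{i,i+m}=\frac1{2nk}\quad\text{for }1\le|m|\le k,\qquad p_{ij}=0\quad\text{otherwise}.
\end{equation}

\begin{thm}[Distortion at any connectivity]\label{t1}
Consider $P_n$ with the affinities \eqref{knn}.
\begin{enumerate}
\item[(a)] There is a universal $c>0$ such that, for $1\le k\le cn$, every $1$-optimal embedding has $\Lambda\ge cn/k$. In particular, if $S\le n^\tau$, then $L\ge cn^{1-\tau}/k$.
\item[(b)] For each $k\ge2$ there is $c_k>0$ such that, for large $n$, every $c_k$-optimal embedding has $L\ge1+c_k$.
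\end{enumerate}
\end{thm}
\begin{proof} See Section \ref{s1} of the Supplement. \end{proof}

For the exact solution, define for $1\le m\le n-1$
\[
s_m=\frac{\sin(\pi m/n)}{\sin(\pi/n)},\qquad
\Sigma=\sum_{m=1}^{n-1}s_m^{-2}=\frac{n^2-1}3\sin^2\frac\pi n,\qquad b_m^\circ=\frac{s_m^{-2}}\Sigma .
\]
The $s_m$ are the chord lengths of the regular $n$-gon with unit sides. We consider affinities $p_{i,i+m}=b_m/n$, where $b_m=b_{n-m}\ge0$ and $\sum_mb_m=1$, that satisfy
\begin{equation}\label{cond}
b_m\le b_m^\circ\qquad\text{for }2\le m\le n-2 .
\end{equation}

\begin{thm}[Exact solution]\label{t2}
There are universal constants $n_0,\delta_0,c,C>0$ such that, for $n\ge n_0$ and under \eqref{cond},
\[
\KL^*=\sum_{m=1}^{n-1}b_m\log\frac{b_m}{b_m^\circ}.
\]
This value is the limit of $\KL(hP_n)$ as $h\to\infty$, and it is not attained. For $0<\delta\le\delta_0$, every $(\delta/n)$-optimal embedding satisfies
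\[
L\le1+C(\delta^{1/4}+n^{-2}),\qquad S\ge cn .
\]
Condition \eqref{cond} holds for \eqref{knn} with $k=1$, and for the standard affinities on $P_n$ at every perplexity in $(2,3]$.
\end{thm}
\begin{proof} See Section \ref{s2} of the Supplement. \end{proof}

For $k=1$, the core of the theorem is a geometric inequality. For $n\ge n_0$ and distinct points $z_1,\dots,z_n$ in any Euclidean space,
\begin{equation}\label{geo}
\sum_{i\ne j}\frac1{\|z_i-z_j\|^2}\ \ge\ n\Sigma\,\prod_{i=1}^n\|z_{i+1}-z_i\|^{-2/n},
\end{equation}
with equality only for regular polygons. If the geometric mean of the sides is replaced by their quadratic mean, the inequality follows from the chord inequality of L\"uk\H{o} \cite{luko}. That route is used for knot energies in \cite{acfgh,sch}; see also \cite{ehl}. The geometric mean is smaller, so \eqref{geo} is stronger. It is also what t-SNE requires, because a tear is charged only the logarithm of its length. Our new step is to truncate the long sides before applying the chord inequality.

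\subsection{Random Samples from a Curve}

Let the data be independent samples from a compact connected $C^1$ curve embedded in a Euclidean space, with or without endpoints. Assume that their density with respect to arclength is bounded above and away from zero. Parametrizing by the distribution function, we write $x_i=\gamma(t_i)$. Here the $t_i$ are independent and uniform on $I=[0,1]$ or $I=\R/\mathbb Z$, and
\[
M^{-1}|t-t'|\le\|\gamma(t)-\gamma(t')\|\le M|t-t'|
\]
for some $M\ge1$, where $|t-t'|$ is the distance in $I$. With probability tending to one, each point has a unique nearest neighbor, so the standard affinities are defined for $1<K<n-1$.

\begin{thm}[Unconditional tearing]\label{t3}
Use the standard affinities at perplexity $K=K_n>1$, and suppose that $\omega:=(\log n)/K\to\infty$. There are constants $c,C,K_0>0$, depending only on $M$, such that the following hold with probability tending to one.
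\begin{enumerate}
\item[(a)] Every optimal embedding has $L\ge e^{c\omega^2}$.
\item[(b)] If $\omega^2\ge C\log\log n$, then $I$ can be divided into arcs of length at most $n^{-1/2}$, each containing sample points, such that every optimal embedding satisfies
\[
\|y_i-y_j\|\ge e^{c\omega^2}\ell(Y)\qquad\text{whenever $t_i$ and $t_j$ lie in different arcs.}
\]
\item[(c)] If $K\ge K_0$, then every optimal embedding has diameter at most $n^4e^{C\omega^2}\ell(Y)$.
\end{enumerate}
\end{thm}
\begin{proof} See Section \ref{s3} of the Supplement. \end{proof}

Nothing is assumed about the scale or regularity of the embedding. For $K_0\le K=O(\sqrt{\log n})$, parts (b) and (c) show that the gaps between the pieces have size $\exp(\Theta(\log^2n/K^2))\,\ell$. The exponent reflects the classical fact that the widest spacings of the sample have order $(\log n)/n$, whereas typical bandwidths have order $K/n$.

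\newpage
\appendix
\begin{center}{\Huge Supplemental Notes}\end{center}

Below, $c$ and $C$ are positive constants that may change from line to line. They are universal in Sections \ref{s1} and \ref{s2}, and depend only on $M$ in Section \ref{s3}. For $1\le m\le n/2$ we use
\begin{equation}\label{sm}
2m/\pi\le s_m\le m,\qquad m/s_m\le1+Cm^2/n^2 .
\end{equation}

\section{Proof of Theorem \ref{t1}}\label{s1}

As in \cite{ma}, we compare the optimum with explicit embeddings. We use a dilated circle for (a) and a rippled circle for (b).

\paragraph{Proof of (a).}
Here $H(P)=\log(2nk)$. In the embedding $(n/k)P_n$, neighbors are within distance $2\pi$, and
\[
Z\le2n\sum_{m\ge1}(1+16m^2/k^2)^{-1}\le nk .
\]
Hence $\KL^*\le C$. By \eqref{loss}, every $1$-optimal embedding has $Z\le C_1nk$ for a universal $C_1\ge1$. Put $m_0=\lfloor2C_1k\rfloor+1$, which is less than $n$ when $k\le cn$. If $\Lambda\le n/(2\pi m_0)$, then $w_{i,i+m}\ge1/2$ for $1\le m\le m_0$. This gives $Z\ge nm_0/2>C_1nk$, a contradiction.

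\paragraph{Proof of (b): dilated circles.}
For $\epsilon\ge0$ define
\[
f(\epsilon)=\frac1k\sum_{m\le k}\log(\epsilon+m^2)+\log\Big(\frac1k\sum_{m\ge1}\frac1{\epsilon+m^2}\Big),
\]
and define $f_n$ by restricting the series to $m<n/2$. By \eqref{sm}, the dilate of $P_n$ with side $\epsilon^{-1/2}$ has loss at least $f_n(\epsilon)-o(1)$, uniformly in $\epsilon$. We have $f_n\uparrow f$ locally uniformly. Also,
\[
f_n(\epsilon)\ge\log\Big(\frac1k\sum_{m<n/2}\frac{\epsilon}{\epsilon+m^2}\Big),
\]
which is large when both $\epsilon$ and $n$ are large. Thus $f$ attains its minimum at some $\epsilon_0\ge0$, and all dilates of $P_n$ have loss at least $f(\epsilon_0)-o(1)$. For any $Y$ with $S>0$, its distances lie between those of $SP_n$ and $L$ times those of $SP_n$. Therefore
\begin{equation}\label{round}
\KL(Y)\ge\KL(SP_n)-2\log L\ge f(\epsilon_0)-2\log L-o(1).
\end{equation}
It suffices to show that $\limsup_n\KL^*<f(\epsilon_0)$.

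\paragraph{Proof of (b): a better embedding.}
Let $\theta\in(0,\pi]$ be a rational multiple of $\pi$, and put $\Delta_{j,m}=\cos(\theta(j+m))-\cos(\theta j)$. Define $f(\epsilon,\eta)$ from $f(\epsilon)$ by replacing $m^2$ with $m^2+\eta\Delta_{j,m}^2$ and averaging each of the two sums over a period in $j$. For $\epsilon,\eta>0$ consider
\[
y_j=\epsilon^{-1/2}\Big(\frac n{2\pi}+\sqrt\eta\cos(\theta j)\Big)e^{2\pi\mathrm ij/n},\qquad0\le j<n .
\]
For fixed $m$, we have $\epsilon\|y_{j+m}-y_j\|^2=m^2+\eta\Delta_{j,m}^2+o(1)$ uniformly in $0\le j<n-m$. The remaining $m$ pairs have bounded length. For large $n$, we also have $\epsilon\|y_{j+m}-y_j\|^2\ge m^2/4$ for all $j$ and $m\le n/2$. By dominated convergence, the loss tends to $f(\epsilon,\eta)$.

By continuity, it is now enough to choose $\theta$ with $\partial_\eta f(\epsilon_0,0)<0$. Put
\[
v_m=\frac1{\epsilon_0+m^2},\qquad a_m=v_m\Big(\frac{\mathbf 1\{m\le k\}}k-\frac{v_m}{\sum_lv_l}\Big).
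\]
Then $f'(\epsilon_0)=\sum_ma_m$ and $\partial_\eta f(\epsilon_0,0)=\sum_ma_m\operatorname{avg}_j\Delta_{j,m}^2$.

Suppose that $\epsilon_0>0$. Then $\sum_m a_m=0$, and for $\theta<\pi$ the $\eta$-derivative equals $\sum_ma_m(1-\cos m\theta)$. This continuous function of $\theta$ has mean zero on $[0,\pi]$. It is not identically zero, because $a_m<0$ for $m>k$. So it is negative at some admissible $\theta$.

Suppose that $\epsilon_0=0$. Take $\theta=\pi$. Since $k\ge2$, the derivative is
\[
4\sum_{m\text{ odd}}a_m=4\Big(\frac1k\sum_{m\le k,\ m\text{ odd}}\frac1{m^2}-\frac{\pi^2}{16}\Big)\le4\Big(\frac12-\frac{\pi^2}{16}\Big)<0 .
\]
Together with \eqref{round}, this proves (b). \qed

\section{Proof of Theorem \ref{t2}}\label{s2}

The idea is as follows. Adding coordinates turns the Student kernel into an inverse-square kernel. (An additive shift of squared distances is also used, on the input side, in \cite{bsv}.) The excess loss then becomes an energy of a closed polygon. We truncate the long sides and apply the chord inequality to what remains. This reduces the problem to a function of one side length, which shows that a long side costs more attraction than it saves in repulsion.

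\subsection{Technical preparations and additional notation}

Put
\[
\chi(u)=\log u+\frac1u-1\ge0,\qquad B_0=\sum_{m\ge2}m^{-2}=\frac{\pi^2}6-1<0.645 .
\]
The first lemma is the classical chord inequality \cite{luko,ehl}, with an extra term for polygons that do not close.

\begin{lem}\label{chord}
Let $e_1,\dots,e_n$ be cyclically indexed vectors with mean $\bar e$. For $1\le m\le n/2$,
\[
\sum_i\|e_i+\dots+e_{i+m-1}\|^2\le s_m^2\sum_i\|e_i\|^2+(m^2-s_m^2)\,n\|\bar e\|^2 .
\]
\end{lem}
\begin{proof}
Put $\theta=\pi/n$. In the discrete Fourier basis, the quadratic form on the left has multiplier $m^2$ at frequency $0$ and $\sin^2(jm\theta)/\sin^2(j\theta)$ at frequencies $\pm j$, $1\le j\le n/2$. The function $g(t)=\log\sin\min(e^t,\pi/2)$ is concave, since $x\cot x$ decreases to $0$ on $(0,\pi/2]$. Hence
\[
g(\log(jm\theta))+g(\log\theta)\le g(\log(j\theta))+g(\log(m\theta)).
\]
This gives $|\sin(jm\theta)|\sin\theta\le\sin(j\theta)\sin(m\theta)$. So the multipliers at nonzero frequencies are at most $s_m^2$.
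\end{proof}

\begin{lem}\label{onevar}
For $d\ge1$ let
\[
\Psi(d)=\chi(d^2)-2\sum_{m\ge2}\frac{(\min(d-1,m)-\log d)_+}{m^2}.
\]
Then $\Psi\ge0.14$ on $[3,\infty)$, and $\Psi(d)\to\infty$ as $d\to\infty$. For all sufficiently small $\eta>0$, the minimum of $\Psi$ on $[1+\eta,3]$ exceeds $B_0\eta^2$.
\end{lem}
\begin{proof}
On $[1,3]$ we have $\Psi(d)=\chi(d^2)-2B_0(d-1-\log d)$, so
\[
\Psi'(d)=2(d-1)(1+d-B_0d^2)/d^3 .
\]
Thus $\Psi$ first increases and then decreases there. Moreover, $\Psi(3)=0.1456\ldots$ and $\Psi(1+\eta)=(2-B_0)\eta^2+O(\eta^3)$. Since $2-B_0>B_0$, the last claim follows.

For $d\ge3$ write
\[
\Psi(d)=\chi(d^2)-2\int_{\log d}^{d-1}T(t)\,dt,\qquad T(t)=\sum_{m\ge2,\ m>t}m^{-2}\le B_0 .
\]
Let $j\ge2$ be an integer. On $[j,j+1)$, convexity gives $T\le1/(j+\frac12)$. This is at most the mean of $1/t$ over $[j,r]$ for any $j<r\le j+1$. Consequently $\int_j^rT\le\log(r/j)$ for all $r\ge j$.

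For $3\le d\le e^2$ it follows that
\[
\Psi(d)\ge\chi(d^2)-2B_0(2-\log d)-2\log\frac{d-1}2 .
\]
The right side equals $\Psi(3)$ at $d=3$. Its derivative is $\frac2d\big(1+B_0-d^{-2}-\frac d{d-1}\big)$, which is positive for $d\ge3$. For $d\ge e^2$, taking $j=\lfloor\log d\rfloor$ gives
\[
\Psi(d)\ge2\log\lfloor\log d\rfloor-1\ge2\log2-1>0.38 .\qedhere
\]
\end{proof}

For the rest of this subsection, sums over $m$ run over $2\le m\le n/2$. Put $\nu_m=s_m^{-2}$ for $m<n/2$, and $\nu_{n/2}=s_{n/2}^{-2}/2$ if $n$ is even. Fix numbers $\beta_m\in[0,1]$, and let
\[
B=\sum_m\nu_m\beta_m\le\sum_m\nu_m=\Sigma/2-1\le B_0 .
\]
For distinct points $z_1,\dots,z_n$ in a Euclidean space, set $d_i=\|z_{i+1}-z_i\|$ and $u_{i,m}=\|z_{i+m}-z_i\|^2/s_m^2$. Define
\[
\cE(z)=\sum_i\big[\chi(d_i^2)+2B\log d_i\big]
+\sum_m\nu_m\sum_i\Big[(1-\beta_m)\log u_{i,m}+\frac1{u_{i,m}}-1\Big].
\]

\begin{prop}\label{coer}
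There are universal $n_0$ and $c>0$ such that, for $n\ge n_0$,
\[
\cE(z)\ge c\sum_i\min\{(d_i-1)^2,1\}.
\]
\end{prop}
\begin{proof}
Fix $\eta\in(0,0.05]$ small enough for Lemma \ref{onevar}, and put $D=1+\eta$. Define the truncated sides and the excess lengths by
\[
e_i=\min(1,D/d_i)\,(z_{i+1}-z_i),\qquad r_i=(d_i-D)_+ .
\]

\emph{Step 1: separating the sides.}
For $x,\rho\ge0$ with $x+\rho>0$,
\begin{equation}\label{elem}
(x+\rho)^{-2}\ge2-x^2-2\min(\rho,1).
\end{equation}
This is clear for $\rho\ge1$. For $\rho<1$, it follows from $(x+\rho)^{-2}\ge3-2(x+\rho)$ and $1-2x\ge-x^2$.

Apply \eqref{elem} with
\[
x=\|e_i+\dots+e_{i+m-1}\|/s_m,\qquad\rho=(r_i+\dots+r_{i+m-1})/s_m .
\]
The triangle inequality gives $u_{i,m}\le(x+\rho)^2$. Sum over $i$, using Lemma \ref{chord} and the subadditivity of $\min(\cdot,1)$. We obtain
\[
\sum_i\Big(\frac1{u_{i,m}}-1\Big)\ge\sum_i\Big[1-\min(d_i,D)^2-2m\min\Big(\frac{r_i}{s_m},1\Big)\Big]-\Big(\frac{m^2}{s_m^2}-1\Big)n\|\bar e\|^2 .
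\]
Since $\chi\ge0$, we have $(1-\beta)\log u+1/u-1\ge\beta(1/u-1)$. By \eqref{sm}, $\sum_m\nu_m(m^2/s_m^2-1)\le C/n$. Therefore
\begin{equation}\label{sep}
\cE(z)\ge\sum_i\Big[\chi(d_i^2)-\sum_m\nu_m\beta_m\Gamma_m(d_i)\Big]-C\|\bar e\|^2,
\end{equation}
where, with $r=(d-D)_+$,
\[
\Gamma_m(d)=\min(d,D)^2-1-2\log d+2m\min(r/s_m,1).
\]
The original polygon closes, so $\|\bar e\|\le\sum_ir_i/n$. Also $\|\bar e\|\le D$. Hence
\begin{equation}\label{close}
\|\bar e\|^2\le D\min\Big(D,\sum_i\frac{r_i}n\Big)\le C\sum_{i:\,d_i>D}\frac{\min(d_i,n)}n .
\end{equation}
We charge each term of this last sum to the corresponding side.

\emph{Step 2: short sides.}
Let $d\le D$ and $u=d^2$. Then $\Gamma_m(d)=u-1-\log u\ge0$. The bracket in \eqref{sep} is thus at least
\[
\psi(u):=\chi(u)-B_0(u-1-\log u).
\]
We have $\psi(1)=0$ and $\psi'(u)=(u-1)(1-B_0u)/u^2$. Since $B_0D^2<0.72$, it follows that
\begin{equation}\label{psi}
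\psi(u)\ge c(u-1)^2\ge c(d-1)^2\qquad(d\le D).
\end{equation}

\emph{Step 3: long sides.}
Let $d>D$, and put
\[
\Gamma_m^\infty(d)=D^2-1-2\log d+2\min(d-D,m)\le3\min(d,m).
\]
By \eqref{sm}, we have $\Gamma_m\le\Gamma_m^\infty+Cm^2n^{-2}\min(d,m)$ and $\nu_m\le m^{-2}+Cn^{-2}$. Consequently
\[
\sum_m\nu_m\beta_m\Gamma_m(d)\le\sum_mm^{-2}\big(\Gamma_m^\infty(d)\big)_++C\frac{\min(d,n)}n .
\]
Next,
\[
\Gamma_m^\infty(d)\le2(\min(d-1,m)-\log d)+\eta',
\]
where $\eta'=\eta^2$ if $d\le3$ and $\eta'=3\eta$ if $d>3$. Including its share of \eqref{close}, a long side therefore contributes to \eqref{sep} at least
\[
\Psi(d)-B_0\eta'-C\frac{\min(d,n)}n .
\]
Note that $3B_0\eta<0.1$. By Lemma \ref{onevar}, $\Psi(d)-B_0\eta'$ is bounded below by a positive constant on $(D,\infty)$ and tends to infinity with $d$. The last term is bounded by $C$, and it tends to zero uniformly on bounded sets as $n\to\infty$. So for $n\ge n_0$, each long side contributes at least a positive constant. Together with \eqref{psi}, this proves the proposition.
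\end{proof}

\begin{prop}\label{stab}
If $n\ge n_0$ and $\cE(z)\le\delta$, with $\delta>0$ below a universal constant, then $|\sqrt{u_{i,m}}-1|\le C\delta^{1/4}$ for all $i$ and all $1\le m\le n-1$.
\end{prop}
\begin{proof}
By Proposition \ref{coer}, $\sum_i(d_i-1)^2\le C\delta$, so all sides are at most $D$. Since $u-1\ge\log u$,
\[
(1-\beta)\log u+1/u-1\ge\beta(1-u)+\chi(u).
\]
Lemma \ref{chord}, applied to the sides of the closed polygon, gives $\sum_iu_{i,m}\le\sum_id_i^2$. Hence
\[
\cE(z)\ge\sum_i\psi(d_i^2)+\sum_m\nu_m\sum_i\chi(u_{i,m}).
\]
Write $s_{ij}=s_m$ and $u_{ij}=u_{i,m}$ when $j=i+m$. Including the sides themselves, we get
\begin{equation}\label{rem}
\sum_{i\ne j}s_{ij}^{-2}\chi(u_{ij})\le C\delta .
\end{equation}

Suppose that $|\sqrt{u_{ij}}-1|\ge t$ for a pair at cyclic distance $m$, where $0<t\le1/2$. Move each of the two indices by at most $tm/20$. This changes $\|z_i-z_j\|$ by at most $Dtm/10$ and $s_{ij}$ by at most $tm/10$. By \eqref{sm}, each resulting pair satisfies
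\[
\big|\|z_{i'}-z_{j'}\|-s_{i'j'}\big|\ge ts_m/2,\qquad s_{i'j'}\le2s_m .
\]
So $|\sqrt{u_{i'j'}}-1|\ge t/4$, and $\chi(u_{i'j'})\ge ct^2$. There are at least $(tm/20)^2$ such pairs. They contribute at least $ct^4$ to \eqref{rem}, whence $t\le C\delta^{1/4}$.
\end{proof}

\subsection{Main proof argument}

\paragraph{The optimal value.}
Let $f_1,\dots,f_n$ be the standard basis of $\R^n$. Given $Y$, put $z_i=a\,(y_i,f_i/\sqrt2)\in\R^{2+n}$, so that
\[
\|z_i-z_j\|^2=a^2(1+\|y_i-y_j\|^2).
\]
Choose $a>0$ so that $\sum_{i\ne j}\|z_i-z_j\|^{-2}=n\Sigma$. Then $q_{i,i+m}=b_m^\circ/(nu_{i,m})$. Write $\KL^\circ$ for the claimed value of $\KL^*$. Since the $q_{ij}$ sum to one,
\[
\KL(Y)-\KL^\circ=\frac1n\sum_i\sum_{m=1}^{n-1}\Big[b_m\log u_{i,m}+b_m^\circ\Big(\frac1{u_{i,m}}-1\Big)\Big].
\]
For $2\le m\le n/2$, take $\beta_m=1-b_m/b_m^\circ$, which lies in $[0,1]$ by \eqref{cond}. The identity $\sum_mb_m=1$ gives $b_1/b_1^\circ=1+B$. Pairing $m$ with $n-m$, we find
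\begin{equation}\label{ident}
\KL(Y)-\KL^\circ=\frac2{n\Sigma}\,\cE(z)\ge0 .
\end{equation}
For $Y=hP_n$ and $h\to\infty$, all $u_{i,m}$ tend to $1$. Hence $\KL^*=\KL^\circ$.

If $\cE(z)=0$, then Proposition \ref{stab} shows that $z$ is a planar regular polygon. But our points $z_i$ are affinely independent, so the infimum is not attained. Inequality \eqref{geo} is the statement $\cE\ge0$ with all $\beta_m=1$, applied to an arbitrary polygon rescaled so that $\sum_{i\ne j}\|z_i-z_j\|^{-2}=n\Sigma$.

\paragraph{Distortion of nearly optimal embeddings.}
Let $Y$ be $(\delta/n)$-optimal. By \eqref{ident}, $\cE(z)\le2\delta$, so $u_{i,m}=1+O(\delta^{1/4})$ uniformly. The inequality
\[
\|y_{i+2}-y_i\|^2\le2\|y_{i+1}-y_i\|^2+2\|y_{i+2}-y_{i+1}\|^2
\]
and the value $s_2=2\cos(\pi/n)$ give
\[
3a^2\le2u_{i,1}+2u_{i+1,1}-s_2^2u_{i,2}\le C(\delta^{1/4}+n^{-2}).
\]
Since $s_m\ge1$,
\[
\frac{a^2\|y_{i+m}-y_i\|^2}{s_m^2}=u_{i,m}-\frac{a^2}{s_m^2}=1+O(\delta^{1/4}+n^{-2}).
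\]
As $\|x_{i+m}-x_i\|=2s_m\sin(\pi/n)$, the bounds on $L$ and $S$ follow.

\paragraph{Checking condition \eqref{cond}.}
The condition is trivial for $k=1$. For the standard affinities, symmetry gives $b_m\propto e^{-vs_m^2}$, and the perplexity decreases in $v$. At $v=0.6$, the perplexity converges as $n\to\infty$ to that of the weights $e^{-0.6m^2}$ on $\mathbb Z\setminus\{0\}$, which is $3.13\ldots$. So a perplexity in $(2,3]$ requires $v\ge0.6$ when $n$ is large. Then
\[
\frac{b_2}{b_2^\circ}\le\frac{\pi^2}6\cdot\frac4{1+e^{1.8}}+o(1)<0.95 .
\]
For $3\le m\le n/2$ and large $n$, we have $s_m^2\ge8$, and so
\[
\frac{b_m}{b_m^\circ}\le\frac{\pi^2}6s_m^2e^{-0.6(s_m^2-1)}<0.2 .
\]
Enlarging $n_0$ if necessary completes the proof. \qed

\section{Proof of Theorem \ref{t3}}\label{s3}

We first find many sites at which almost no affinity crosses the curve. An arc between two such sites can be moved far away at little cost. In an optimal embedding it must therefore already feel almost no repulsion from the other points, which gives (a) and (b). For (c), we show that no cut is much weaker than these. Throughout, $n$ is large.

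\subsection{Technical preparations and additional notation}

Write $r_{ij}=\|x_i-x_j\|$. Let $\rho_i$ be the distance from $x_i$ to its $\lceil2K\rceil$-th nearest neighbor. For a set $A$ of indices, let $\partial A$ be the set of ordered pairs with exactly one index in $A$. Let $P(\partial A)$ and $Q(\partial A)$ be its masses under $(p_{ij})$ and $(q_{ij})$.

We use two standard tools. A Poisson or binomial variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$, and the same bound holds for being at least $2\mu$. Also, the probability of an event for our sample is at most $3\sqrt n$ times its probability for a Poisson process of intensity $n$ on $I$.

Chernoff bounds on a grid of short intervals give a universal $C_0\ge96$ such that, with probability tending to one,
\begin{equation}\label{reg}
\text{every interval $J$ with $|J|\ge C_0(\log n)/n$ contains between $n|J|/2$ and $2n|J|$ points.}
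\end{equation}
We work on this event. It implies that $\max_i\rho_i\le C(\log n)/n$.

\begin{lem}\label{aff}
We have $\sum_jp_{j|i}r_{ij}^2\le\rho_i^2$. If $r_{ij}\ge\rho_i$, then $p_{j|i}\le K^{-1}\exp(-r_{ij}^2/2\rho_i^2)$.
\end{lem}
\begin{proof}
The normalizer $N_i=\sum_{j\ne i}e^{-r_{ij}^2/2\sigma_i^2}$ is at least $2Ke^{-\rho_i^2/2\sigma_i^2}$. The first claim then follows from the entropy identity
\[
\log K=\log N_i+\sum_jp_{j|i}\frac{r_{ij}^2}{2\sigma_i^2}.
\]
If $\sigma_i\ge\rho_i$, then all $p_{j|i}\le e^{1/2}/(2K)<1/K$, and the entropy exceeds $\log K$. So $\sigma_i<\rho_i$. For $r_{ij}\ge\rho_i$, this gives $p_{j|i}\le(2K)^{-1}\exp(-(r_{ij}^2-\rho_i^2)/2\rho_i^2)$, which implies the second claim.
\end{proof}

\begin{lem}\label{scale}
With probability tending to one, every $1$-optimal embedding satisfies
\[
nK\le\ell^2Z\le C\omega nK,\qquad S\le C\omega^2\ell\,n/K .
\]
\end{lem}
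\begin{proof}
The distribution $P$ is the average of $(p_{j|i}/n)$ and its transpose, each of which has entropy $\log(nK)$. Hence
\[
\log(nK)\le H(P)\le\log(2nK).
\]
Split the ordered sample into consecutive groups of between $\lceil2K\rceil+1$ and $2\lceil2K\rceil+1$ points. Each $\rho_i$ is at most $M$ times the length spanned by its group, so $\sum_i\rho_i\le CK$. Put $\xi_{ij}=nr_{ij}/K$. Lemma \ref{aff} and Jensen's inequality give
\begin{equation}\label{attr}
\sum_{i\ne j}p_{ij}\log(1+\xi_{ij}^2)\le\frac2n\sum_i\log\Big(1+\frac{n\rho_i}K\Big)\le C .
\end{equation}
The two sums
\[
Z_0=\sum_{i\ne j}\frac1{1+\xi_{ij}^2},\qquad Z_1=\sum_{i\ne j}\frac{\xi_{ij}^{-1/2}}{1+\xi_{ij}^2}
\]
have expectation at most $CnK$. By Markov's inequality, both are at most $\omega nK$ with probability $1-O(1/\omega)$.

Consider the embedding $y_i=(n/K)t_i$ if $I=[0,1]$, or $y_i=(n/K)e^{2\pi\mathrm it_i}$ if $I$ is the circle. Its distances are comparable to $\xi_{ij}$, so $\KL^*\le C+\log\omega$. By \eqref{loss}, $\ell^2Z=e^{\KL(Y)+H(P)}$ for every $Y$, and the first claim follows.

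The divergence of $P$ from the normalized summands of $Z_1$ is nonnegative. With \eqref{attr}, this gives
\[
\log(nK)\le H(P)\le\log Z_1+\frac12\sum_{i\ne j} p_{ij}\log\xi_{ij}+C .
\]
So $\sum p_{ij}\log\xi_{ij}\ge-2\log\omega-C$. If $S>0$, then
\[
\log\ell\ge\sum_{i\ne j} p_{ij}\log(Sr_{ij})=\log(SK/n)+\sum_{i\ne j} p_{ij}\log\xi_{ij},
\]
which proves the second claim.
\end{proof}

\begin{lem}\label{open}
Let $0<\epsilon\le1$. If $Y$ is $\epsilon$-optimal and $P(\partial A)\le\epsilon$, then $Q(\partial A)\le C\epsilon\log(n/\epsilon)$.
\end{lem}
\begin{proof}
Put $g^2=n^2/(\epsilon Z)$. Consider translating the points of $A$ by one of the vectors $v=(2gl,0)$, $0\le l\le n^2$. Each crossing pair lands at distance less than $g$ for at most one value of $l$. So some $v$ leaves all crossing pairs at distance at least $g$. For that $v$, the new normalizer is at most $Z(1-Q(\partial A)+\epsilon)$. For each crossing pair, the quantity $1+\|y_i-y_j\|^2$ grows by a factor of at most
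\[
2+2\|v\|^2w_{ij}\le2+2\|v\|^2Z\le10n^6/\epsilon .
\]
By \eqref{loss} and $\epsilon$-optimality, $-\epsilon\le\epsilon\log(10n^6/\epsilon)-Q(\partial A)+\epsilon$.
\end{proof}

\begin{prop}\label{weak}
With probability tending to one, $I$ can be divided into arcs with lengths in $[n^{-1/2}/7,\,n^{-1/2}]$ such that the index set $A$ of each arc satisfies
\[
P(\partial A)\le(K/n)\,e^{-c_1\omega^2}.
\]
Here $c_1>0$ depends only on $M$.
\end{prop}
\begin{proof}
Put
\[
G=\lfloor\omega/132\rfloor,\qquad G'=\lceil\log^2n\rceil,\qquad a_l=\frac{16Kl^2}{Gn}.
\]
The \emph{blocks} of a site $t\in I$ are the intervals $t\pm(a_l,a_{l+1}]$ for $G\le l<G'$. A block with index $l$ has expected count $\mu_l=16K(2l+1)/G\ge32Kl/G$. Call $t$ \emph{weak} if $[t-a_G,t+a_G]$ contains no sample point and every block contains between $\mu_l/2$ and $2\mu_l$ points.

\emph{Weak sites are common.}
For the Poisson process, a site whose blocks lie in $I$ is weak with probability at least
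\[
e^{-32KG}\prod_{l\ge G}(1-2e^{-4l/G})^2\ge e^{-33KG}\ge n^{-1/4}.
\]
This event depends only on a window of length $2a_{G'}\le C(\log n)^5/n$.

Divide $I$ into $3\lceil2\sqrt n\rceil$ equal intervals. Each contains at least $n^{1/3}$ disjoint windows, so it lacks a weak site with probability at most $\exp(-n^{1/12})$. A union bound, transferred to our sample, shows that all these intervals contain weak sites with probability tending to one. Group the intervals into consecutive triples, and cut at a weak site in the middle interval of each triple. The resulting arcs have the stated lengths.

\emph{Little affinity crosses them.}
Let $A$ be the index set of an arc, and let $(i,j)\in\partial A$. Suppose first that $|t_i-t_j|>a_{G'}$. Since $a_{G'}\ge(\log n)^3/n$, Lemma \ref{aff} and \eqref{reg} give $p_{j|i}\le e^{-c\log^4n}$.

Otherwise, $t_i$ and $t_j$ lie in blocks with indices $l$ and $l'$, on opposite sides of a weak endpoint of the arc. The block of $t_i$ contains at least $16K\ge\lceil2K\rceil+1$ points. Hence
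\[
\rho_i\le\frac{48MKl}{Gn},\qquad r_{ij}\ge\frac{16K(l^2+l'^2)}{MGn},\qquad
\frac{r_{ij}}{\rho_i}\ge\frac{\max(l,l')}{3M^2}\ge1 .
\]
By Lemma \ref{aff},
\[
P(\partial A)=\frac1n\sum_{(i,j)\in\partial A}p_{j|i}
\le ne^{-c\log^4n}+\frac C{nK}\sum_{l,l'\ge G}\frac{K^2ll'}{G^2}e^{-c\max(l,l')^2}
\le\frac Kne^{-c_1\omega^2}.
\]
The last step uses $G\to\infty$ and $\omega\le\log n$.
\end{proof}

\begin{prop}\label{conn}
If $K\ge K_0$, then with probability tending to one, the pairs with
\[
p_{ij}\ge p_*:=e^{-C\omega^2}/(2n^2)
\]
form a connected graph on the sample.
\end{prop}
\begin{proof}
Let $\epsilon\in(0,1)$ be a small constant, chosen below in terms of $M$. Divide $I$ into cells of equal length $h$, with $\mu:=nh\in[\epsilon K/2,\epsilon K]$. Take $K_0=64/\epsilon$, so that $\mu\ge32$. A \emph{run} is a union of $N=\lceil C_0(\log n)/\mu\rceil$ consecutive cells.

For the Poisson process, the probability that at least half the cells of a given run contain at most $\mu/2$ points is at most
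\[
2^Ne^{-N\mu/16}\le e^{-N\mu/32}\le n^{-3}.
\]
There are at most $n$ runs. So with probability tending to one, in every run more than half the cells contain more than $\mu/2$ sample points.

For a cell $U$, put
\[
V(U)=\sum_j\exp\Big(-\frac{\operatorname{dist}(t_j,U)^2}{4M^2h^2}\Big).
\]
A point at distance $s$ from a run contributes at most $Ce^{-s^2/4M^2h^2}$ to the sum of $V(U)$ over that run. By \eqref{reg}, every interval of length $Nh$ contains at most $2N\mu$ points. So this sum is at most $CN\mu$, with $C$ independent of $\epsilon$. Every run therefore has a cell $U$ that contains more than $\mu/2$ points and satisfies $V(U)\le C\mu$.

Take $t_i\in U$, and consider the Gaussian weights around $x_i$ with bandwidth $h$. By Jensen's inequality, any distribution $(\pi_j)$ has perplexity at most $(\sum_j\sqrt{\pi_j})^2$. For these weights, that bound is
\[
\frac{\big(\sum_{j\ne i}e^{-r_{ij}^2/4h^2}\big)^2}{\sum_{j\ne i}e^{-r_{ij}^2/2h^2}}
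\le\frac{V(U)^2}{(\mu/2-1)e^{-M^2/2}}\le C\mu<K,
\]
once $\epsilon$ is small. Hence $\sigma_i\ge h$, and $p_{j|i}\ge n^{-1}e^{-r_{ij}^2/2h^2}$ for every $j\ne i$. In particular, $p_{ij}\ge p_*$ whenever $|t_i-t_j|\le2Nh$, since $N\le C\omega$. Every run contains such a point $t_i$, so the graph is connected.
\end{proof}

\subsection{Main proof argument}

Work on the intersection of the events above, and let $Y$ be optimal. Let $A$ be the index set of an arc from Proposition \ref{weak}. Apply Lemma \ref{open} with $\epsilon=(K/n)e^{-c_1\omega^2}\ge e^{-n}$, and then apply Lemma \ref{scale}. Absorbing powers of $\omega$ into the exponential, we obtain
\begin{equation}\label{key}
\sum_{(i,j)\in\partial A}w_{ij}=Z\,Q(\partial A)
\le\frac{C\omega K^2}{\ell^2}e^{-c_1\omega^2}(\log n+\omega^2)
\le\frac{K^2\log n}{\ell^2}\,e^{-c_1\omega^2/2}.
\end{equation}

\paragraph{Proof of (a).}
Let $t$ be a weak endpoint of the arc, and put $\Lambda'=\max(\Lambda,n^{3/4})$. Let $R\in[n^{-3/4},n^{-2/3}]$ be a power of two. One of the intervals $t\pm[R,2R)$ lies inside the arc and the other lies outside it. By \eqref{reg}, each contains at least $nR/2$ points. Every pair formed from these two intervals has $w_{ij}\ge c/(\Lambda'R)^2$. Summing over the at least $c\log n$ values of $R$ gives
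\[
\sum_{(i,j)\in\partial A}w_{ij}\ge\frac{cn^2\log n}{\Lambda'^2}.
\]
Comparison with \eqref{key} yields $\Lambda'\ge c\,e^{c_1\omega^2/4}\ell\,n/K$. This exceeds $n^{3/4}$, so $\Lambda'=\Lambda$. Dividing by the bound on $S$ in Lemma \ref{scale}, we get
\[
L\ge c\,\omega^{-2}e^{c_1\omega^2/4}\ge e^{c_1\omega^2/5}.
\]

\paragraph{Proof of (b).}
Each arc contains sample points by \eqref{reg}. Since $K\le\log n$, inequality \eqref{key} shows that every pair of points in different arcs satisfies
\[
1+\|y_i-y_j\|^2\ge\ell^2e^{c_1\omega^2/2}/\log^3n .
\]
If $\omega^2\ge(12/c_1)\log\log n$, the right side is at least $\ell^2e^{c_1\omega^2/4}$. As $\ell\ge1$, it follows that $\|y_i-y_j\|\ge\ell\,e^{c_1\omega^2/9}$.

\paragraph{Proof of (c).}
Let $\Delta$ be the diameter of $Y$. We may assume that $\Delta\ge1$. Projecting onto the direction of a diameter, we find an empty open strip of width $W\ge\Delta/n$ with points on both sides. Move the points on one side toward the other side by $W/2$, perpendicular to the strip. Each squared distance across the strip decreases by at least $3W^2/4$ and remains at least $W^2/4$.

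By Proposition \ref{conn}, some crossing pair has $p_{ij}\ge p_*$. So $\log\ell^2$ decreases by at least
\[
p_*\,\frac{3W^2/4}{1+\Delta^2}\ge\frac{p_*}{4n^2}.
\]
By Lemma \ref{scale}, $\log Z$ increases by at most $4n^2/(W^2Z)\le4n^3\ell^2/\Delta^2$. Optimality gives
\[
\frac{p_*}{4n^2}\le e^{-n}+\frac{4n^3\ell^2}{\Delta^2}.
\]
Since $e^{-n}\le p_*/(8n^2)$, we conclude that $\Delta^2\le32n^5\ell^2/p_*$. Therefore $\Delta\le n^4e^{C\omega^2}\ell$. \qed

\end{document}
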